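# Moreau Envelope Based Relaxation Outperforms Exact Bilevel Hyperparameter Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for bilevel hyperparameter selection usually relax the lower level optimality constraint, and treat the relaxation as an error to be driven to zero. Gao et al. (2023), who introduced the Moreau envelope relaxation, noticed that its infeasible iterates can have lower test error than exact solutions. We prove that the relaxed program can be a much better estimator than the program it approximates. For the lasso, it attains the prediction rate of best subset selection on every fixed design, if the hyperparameter is kept above the noise level. With an unrestricted hyperparameter, it attains the rate $(s\log^2p+d\log p)/n$ without knowing the sparsity $s$ or the noise level, where $d$ counts the small eigenvalues of the covariance. The penalty parameter required is of order $\log p$, and this order is sharp. In an example where the rate is $(\log n)^2/n$, the exact bilevel solution, every elastic net refit on the pooled data, and every solution of the value function relaxation are inconsistent. For well-conditioned designs, we show that relaxation also beats oracle tuning of the elastic net and the sparse group lasso.

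## 1. Introduction

Selecting hyperparameters by sample splitting amounts to solving
$$
{\rm (BP)}\qquad \min_{\lambda\in\Lambda,\ \beta\in\mathbb R^p}\ F(\beta)\quad\text{s.t.}\quad \beta\in\arg\min f(\lambda,\cdot),
$$
where $F$ is the validation loss and $f(\lambda,\cdot)$ is a convex regularized training loss. We call the set of all lower level solutions the regularization path.

Gao et al. (2023) express the constraint through the gap
$$
G_\gamma(\lambda,\beta):=f(\lambda,\beta)-v_\gamma(\lambda,\beta),\qquad v_\gamma(\lambda,\beta):=\min_x\Big\{f(\lambda,x)+\frac1{2\gamma}\|x-\beta\|^2\Big\}. \tag{1}
$$
The gap is nonnegative and vanishes exactly at feasible points of (BP). The case $\gamma=\infty$ is the value function gap used by Ye et al. (2023). Standard constraint qualifications fail for $G_\gamma\le0$, so their algorithm, iP-DwCA, is applied to the relaxation
$$
{\rm (VP)}_\gamma^\epsilon\qquad \min_{\lambda\in\Lambda,\ \beta}\ F(\beta)\quad\text{s.t.}\quad G_\gamma(\lambda,\beta)\le\epsilon .
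$$
Related methods (Liu et al., 2024) use the penalized form, with penalty parameter $1/\sigma$:
$$
{\rm (PP)}_\gamma^\sigma\qquad \min_{\lambda\in\Lambda,\ \beta}\ \Phi(\lambda,\beta):=F(\beta)+\sigma^{-1}G_\gamma(\lambda,\beta).
$$
A solution of ${\rm (PP)}_\gamma^\sigma$ solves ${\rm (VP)}_\gamma^\epsilon$ with $\epsilon$ equal to its own gap.

Later work studies optimality conditions (Bai, Ye and Zeng, 2023), limits of stationary points as a relaxation vanishes (Bai, Zeng and Zhang, 2026), and complexity (Alcantara et al., 2026). The statistical theory of sample splitting shows that (BP) nearly matches the best point on the path (Feng and Simon, 2019). In both lines of work, the path is the target.

Gao et al. (2023) report a finding that neither line explains. In their elastic net experiments, early-stopped infeasible iterates had test error 4.0, against 4.3 to 4.5 for grid search, random search and Bayesian optimization. Is the relaxed program a better estimator than (BP)? If so, is this only because it lets validation data into the fit?

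We show that relaxation does improve prediction, and that the Moreau envelope gives a gain which refitting cannot reproduce. For finite $\gamma$, the relaxed lasso program satisfies sparse oracle inequalities without a restricted eigenvalue condition (Theorem 6). It can converge at a nearly parametric rate when (BP), refitting and the value function relaxation are all inconsistent (Theorem 8). For well-conditioned designs, it improves on the best point of the path by a constant factor, for suitable penalties (Theorem 7).

Several ingredients have precedents. The $\ell_1$ norm minus its Moreau envelope is the minimax concave penalty (Zhang, 2010; Selesnick, 2017), which suggests that $G_\gamma$ acts as a nonconvex sparsity penalty. The rate $s\log p/n$ for arbitrary designs is known for $\ell_0$ penalization (Bunea et al., 2007). Correlated designs on which the lasso misses this rate appear in Foygel and Srebro (2011) and Zhang et al. (2017), and our example is of their type. Kelner et al. (2023) modify the lasso to handle a few outlying eigenvalues. We also adapt the active set count of Bickel et al. (2009) and the noise barrier of Bellec (2018). The main new step is to show that the gap controls overfitting to the validation set, uniformly over all hyperparameters.

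Our results concern Gaussian linear models. Theorems 3 and 5 hold at every point, and Theorem 7(a) holds at stationary points. The other upper bounds concern global solutions, and we do not prove that iP-DwCA finds them.

Section 2 sets up the model, and Section 3 studies the gap. Section 4 derives the test error bounds. Section 5 gives the separation and shows that the order of the penalty is sharp. Two proofs are deferred to the appendices.

## 2. Moreau envelope relaxation in the linear model

### 2.1 Statistical model

We observe $n$ training and $n$ validation samples from a linear model with covariate covariance $\Sigma$ and Gaussian noise variance $\tau^2$. Divide the responses by $\tau$ and the covariates by $\sqrt n$. The data become
$$
b=A\beta^*+\xi,\qquad b'=A'\beta^*+\xi',
$$
with $\xi,\xi'\sim N(0,I_n)$ independent. The excess test error of $\beta$ is $\tau^2R(\beta)/n$, where
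$$
R(\beta):=(\beta-\beta^*)^\top\Sigma(\beta-\beta^*).
$$
A proximal parameter $\gamma$ in these units corresponds to $\gamma/n$ in the original units. For a convex regularizer $\Omega_\lambda$, set
$$
f(\lambda,\beta)=\tfrac12\|b-A\beta\|^2+\Omega_\lambda(\beta),\qquad F(\beta)=\tfrac12\|b'-A'\beta\|^2 .
$$
Write $H=A^\top A$, $H'=A'^\top A'$, $g=A^\top\xi$ and $g'=A'^\top\xi'$. When the lower level solution is unique, we denote it by $\beta_\lambda$. Subdifferentials are taken in $\beta$.

**Assumption 1.** The designs $A,A'$ are fixed, $\Sigma\preceq KI$ for some $K\ge1$, and $\frac12\Sigma\preceq H,H'\preceq2\Sigma$.

Two cases are covered.

- **A common fixed design.** Let $A=A'$ be any matrix, rescaled by a scalar, and let $\Sigma=H$. Here $p$ may exceed $n$. This case arises from replicated responses, or from splitting one response by adding and subtracting Gaussian noise (Rasines and Young, 2023).
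- **A random split.** Let the rows of $A,A'$ be independent $N(0,\Sigma/n)$ vectors, with $n\ge25p$. By the standard bounds on extreme singular values of Gaussian matrices, the two-sided inequalities hold with probability at least $1-4e^{-cn}$.

Under Assumption 1,
$$
F(\beta)-F(\beta^*)=\tfrac12\|A'(\beta-\beta^*)\|^2-\langle g',\beta-\beta^*\rangle\ \ge\ \tfrac14R(\beta)-\langle g',\beta-\beta^*\rangle. \tag{2}
$$

Throughout, $p\ge3$ and $\ell:=\log p$. "With high probability" means with probability at least $1-C/p$. Unless stated otherwise, positive constants $c,C,C_0,\dots$ depend only on $K$ and $\gamma$. We often use Gaussian concentration: an $L$-Lipschitz function $U$ of a standard Gaussian vector satisfies $\mathbb P(|U-\mathbb EU|>Lt)\le2e^{-t^2/2}$.

### 2.2 The value function relaxation is a weighted refit

**Proposition 1.** If $(\lambda,\beta)$ solves ${\rm (PP)}_\infty^\sigma$, or solves ${\rm (VP)}_\infty^\epsilon$ with $\epsilon\ge0$, then $\beta$ minimizes $(1-t)f(\lambda,\cdot)+tF$ for some $t\in[0,1]$.

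*Proof.* Fix $\lambda$, and note that $v_\infty$ does not depend on $\beta$. For ${\rm (PP)}_\infty^\sigma$ take $t=\sigma/(1+\sigma)$, and for $\epsilon=0$ take $t=0$. For $\epsilon>0$, the problem in $\beta$ is convex and satisfies Slater's condition. It has a Lagrange multiplier $\mu\ge0$, and we take $t=1/(1+\mu)$. ∎

## 3. Properties of the Moreau envelope gap

In this section, Assumption 1 holds, $\Omega_\lambda=\lambda\|\cdot\|_1$, and $0<\gamma<\infty$.

### 3.1 Comparison with sparsity

To each pair $(x,u)$ with $u\in\partial f(\lambda,x)$ we attach the vector
$$
q(x,u):=g+u-H(x-\beta^*)\in\lambda\,\partial\|x\|_1,\qquad\text{so that}\quad \|q(x,u)-g\|^2\le C\big(\|u\|^2+R(x)\big). \tag{3}
$$
Given $(\lambda,\beta)$, let $\tilde\beta$ be the minimizer in (1). Put $u=(\beta-\tilde\beta)/\gamma\in\partial f(\lambda,\tilde\beta)$ and $q=q(\tilde\beta,u)$.

**Lemma 2.** For all $\lambda\ge0$ and all $\beta$,
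$$
G_\gamma(\lambda,\beta)\ge\frac\gamma2\|u\|^2+\sum_j(\lambda-|q_j|)\,|\beta_j| . \tag{4}
$$
If $\lambda\ge\|g\|_\infty$, then
$$
G_\gamma(\lambda,\beta)\le\gamma\|H(\beta-\beta^*)\|^2+4\gamma\lambda^2\|\beta\|_0 . \tag{5}
$$

*Proof.* Since $\langle u,\beta-\tilde\beta\rangle=\gamma\|u\|^2$,
$$
G_\gamma=\frac\gamma2\|u\|^2+\big[f(\lambda,\beta)-f(\lambda,\tilde\beta)-\langle u,\beta-\tilde\beta\rangle\big].
$$
The bracket equals $\frac12\|A(\beta-\tilde\beta)\|^2+\lambda\|\beta\|_1-\langle q,\beta\rangle$. This gives (4).

For any $z\in\partial f(\lambda,\beta)$, inserting the subgradient inequality into (1) gives $G_\gamma\le\frac\gamma2\|z\|^2$. Take $z=H(\beta-\beta^*)-g+q'$, where $q'_j=\lambda\,{\rm sign}(\beta_j)$ on the support of $\beta$ and $q'_j=g_j$ elsewhere. Then $\|q'-g\|^2\le4\lambda^2\|\beta\|_0$, and (5) follows. ∎

By (5), a sparse $\beta^*$ is nearly feasible, however far it lies from the path. This is where finiteness of $\gamma$ matters.

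In the proofs below we abbreviate $R=R(\beta)$ and $G=G_\gamma(\lambda,\beta)$. From (3) and (4),
$$
\|u\|^2+\|\beta-\tilde\beta\|^2\le CG,\qquad R(\tilde\beta)+\|q-g\|^2\le C(R+G). \tag{6}
$$

### 3.2 Control of overfitting above the noise level

We next show that a nearly feasible point cannot fit much of the validation noise.

**Theorem 3.** There is $C_0\ge10\sqrt K$ such that the following holds for $\lambda_0:=C_0\sqrt\ell$. With high probability, for all $\lambda\ge\lambda_0$ and all $\beta$,
$$
\tfrac18R(\beta)\le F(\beta)-F(\beta^*)+2G_\gamma(\lambda,\beta)+C\ell .
$$

*Proof.* With high probability, $\|g\|_\infty,\|g'\|_\infty\le\lambda_0/3$. There are at most $p^k$ index sets of size $k$. A union bound therefore shows that, with high probability, for every $N\subseteq\{1,\dots,p\}$, the projection of $\xi'$ onto $A'\,{\rm span}(\beta^*,e_j:j\in N)$ has norm at most $C_1\sqrt{(|N|+1)\ell}$. Here $C_1$ is an absolute constant.

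Take $N=\{j:|q_j|>2\lambda/3\}$. On $N$ we have $|q_j-g_j|>\lambda/3$, so (6) gives
$$
|N|\,\ell\le C(R+G)/C_0^2 .
$$
Off $N$ we have $\tilde\beta_j=0$. Hence $\|\beta_{N^c}\|^2\le CG$ and $\|A'(\beta_N-\beta^*)\|^2\le C(R+G)$. These constants do not depend on $C_0$. For $C_0$ large enough,
$$
\langle g',\beta_N-\beta^*\rangle\le C\sqrt{(|N|+1)\ell}\,\sqrt{R+G}\le\tfrac18(R+G)+C\ell .
$$
By (4), $\langle g',\beta_{N^c}\rangle\le\frac\lambda3\|\beta_{N^c}\|_1\le G$. Adding the two bounds and using (2) proves the theorem. ∎

### 3.3 Control of overfitting for all hyperparameters

The threshold $\lambda_0$ depends on the noise level, which hyperparameter selection should not need to know. Below $\lambda_0$, many coordinates may be active, and counting them is too crude. We compare the validation noise with the training noise instead.

**Assumption 2.** We have $\Sigma_{jj}\ge1/K$ for all $j$. At most $d$ eigenvalues of $\Sigma$ are smaller than $1/K$, and none is smaller than $p^{-K}$.

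Put $\eta=\ell^{-1/2}$. Absolute values and positive parts of vectors are taken coordinatewise. The following lemma is proved in Appendix A.

**Lemma 4.** Under Assumptions 1 and 2, with high probability, for all $\lambda\in[0,\lambda_0]$,
$$
\big\|(|g|+\eta|g'|+\eta-\lambda)_+\big\|\le C\big\|(|g|-\lambda)_+\big\|+C\sqrt\ell .
$$

**Theorem 5.** Under Assumptions 1 and 2, there is $C_2\ge2$ such that, with high probability, for all $\lambda\ge0$ and all $\beta$,
$$
\tfrac18R(\beta)\le F(\beta)-F(\beta^*)+C_2\,\ell\,G_\gamma(\lambda,\beta)+C(d+1)\ell .
$$

*Proof.* By Theorem 3 we may assume that $\lambda\le\lambda_0$. By (2), it suffices to prove
$$
\langle g',\beta-\beta^*\rangle\le\tfrac18R+C\ell G+C(d+1)\ell. \tag{7}
$$
With high probability, the projection of $\xi'$ onto the range of $A'$ has norm at most $C\sqrt p$. Then $\|g'\|\le C\sqrt p$, and the left side of (7) is at most $R/16+Cp$. So we may also assume that $R+G\le Cp$.

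*Step 1: validation noise on nearly active coordinates.* Let $z\in\partial f(\lambda,x)$, and write $\bar q=q(x,z)$. The set
$$
N(x,z):=\{j:|\bar q_j|>\lambda-\eta\}
$$
contains the support of $x$. For $j$ in this set,
$$
\eta|g_j'|\le(|g_j|+\eta|g_j'|+\eta-\lambda)_++|\bar q_j-g_j| .
$$
Since $\|\bar q\|_\infty\le\lambda$, we also have $\|(|g|-\lambda)_+\|\le\|\bar q-g\|$. Lemma 4 and (3) now give
$$
\|g'_{N(x,z)}\|^2\le C\ell\,\big(R(x)+\|z\|^2+\ell\big). \tag{8}
$$

*Step 2: a reference family with at most $d+1$ parameters.* Let $P$ project onto the span of the eigenvectors of $H$ with eigenvalues below $1/(2K)$. Then ${\rm rank}\,P\le d$ and $H+P\succeq I/(2K)$. For $w$ in the range of $P$, define
$$
x(\lambda,w):=\arg\min_x\Big\{f(\lambda,x)+\tfrac12\|Px-w\|^2\Big\}.
$$
This map depends only on the training data. By strong convexity, it is $C\sqrt p$-Lipschitz.

Take $w=P\tilde\beta$ and $x=x(\lambda,w)$. The vector $u$ is a subgradient of the last objective at $\tilde\beta$, so $\|x-\tilde\beta\|\le2K\|u\|$. The optimality condition for $x$ reads $z:=P(\tilde\beta-x)\in\partial f(\lambda,x)$. By (6),
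$$
\|z\|^2+\|\beta-x\|^2\le CG,\qquad R(x)\le C(R+G). \tag{9}
$$

*Step 3: the distance to the reference point.* Let $N=N(\tilde\beta,u)\cup N(x,z)$. The vector $x$ vanishes off $N$, and (4) gives $\eta\|\beta_{N^c}\|_1\le G$. Using (6), (8), (9) and $\|g'\|_\infty\le C\sqrt\ell$,
$$
\begin{aligned}
\langle g',\beta-x\rangle&\le\|g'_N\|\,\|\beta-x\|+\|g'\|_\infty\|\beta_{N^c}\|_1\\
&\le C\sqrt{\ell(R+G+\ell)\,G}+C\ell G\ \le\ \tfrac1{16}R+C\ell G+C\ell .
\end{aligned}
$$

*Step 4: the reference point.* By Assumption 2,
$$
\|w-P\beta^*\|^2\le p^KR(\tilde\beta)\le Cp^{K+1}.
$$
The pairs $(\lambda,w)$ that obey this bound and have $\lambda\le\lambda_0$ admit a $1/p$-net of size $p^{C(d+1)}$. Condition on the training data and take a union bound. With high probability, the reference point $\bar x$ of every net point satisfies
$$
\langle g',\bar x-\beta^*\rangle\le C\sqrt{(d+1)\,\ell\,R(\bar x)} .
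$$
One such $\bar x$ lies within $C/\sqrt p$ of $x$, and $\|g'\|\le C\sqrt p$. Together with (9), this gives
$$
\langle g',x-\beta^*\rangle\le\tfrac1{16}(R+G)+C(d+1)\ell .
$$
Adding the bound from Step 3 proves (7). ∎

## 4. Theoretical Investigations

### 4.1 Oracle inequalities without restricted eigenvalues

**Theorem 6.** Let $\Omega_\lambda=\lambda\|\cdot\|_1$ and $0<\gamma<\infty$, and suppose that Assumption 1 holds. Each statement below holds with high probability.

(a) Let $\Lambda=[\lambda_0,\infty)$ and $\sigma=1/2$. Every solution $(\hat\lambda,\hat\beta)$ of ${\rm (PP)}_\gamma^\sigma$ satisfies
$$
R(\hat\beta)\le C\min_\beta\big\{R(\beta)+(\|\beta\|_0+1)\log p\big\}.
$$

(b) Suppose also that Assumption 2 holds. Let $\Lambda=[0,\infty)$ and $\sigma\le1/(C_2\log p)$. Every solution of ${\rm (PP)}_\gamma^\sigma$ satisfies
$$
R(\hat\beta)\le C\min\Big\{\min_{\lambda\ge0}R(\beta_\lambda),\ \ \sigma^{-1}\min_\beta\big[R(\beta)+\|\beta\|_0\log p\big]\Big\}+C(d+1)\log p .
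$$

(c) Let $\|\beta^*\|_0\le s$ and $\epsilon\ge4\gamma\lambda_0^2s$. Every solution of ${\rm (VP)}_\gamma^\epsilon$ satisfies $R(\hat\beta)\le C(\epsilon+\log p)$ in the setting of (a), and $R(\hat\beta)\le C(\epsilon+d+1)\log p$ in the setting of (b).

*Proof.* Let $(\lambda^\circ,\beta^\circ)\in\Lambda\times\mathbb R^p$ depend only on the training data. Conditionally on those data, $\langle g',\beta^\circ-\beta^*\rangle$ is centered Gaussian with variance at most $2R(\beta^\circ)$. So, with high probability,
$$
F(\beta^\circ)-F(\beta^*)\le2R(\beta^\circ)+\ell .
$$
Apply Theorem 3 in case (a), and Theorem 5 in case (b). Since $\Phi(\hat\lambda,\hat\beta)\le\Phi(\lambda^\circ,\beta^\circ)$,
$$
\tfrac18R(\hat\beta)\le2R(\beta^\circ)+\sigma^{-1}G_\gamma(\lambda^\circ,\beta^\circ)+C(d+1)\ell,
$$
where $d$ is replaced by $0$ in case (a).

For the sparse bounds, take $\lambda^\circ=\lambda_0$, let $\beta^\circ$ minimize $R(\beta)+\|\beta\|_0\ell$, and use (5). For the comparison with the path, take its best point, whose gap is zero.

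In case (c), $(\lambda_0,\beta^*)$ is feasible by (5). Hence $F(\hat\beta)\le F(\beta^*)$, and Theorems 3 and 5 give the claims. ∎

If $\beta^*$ has $s\ge1$ nonzero entries and $\sigma=1/(C_2\log p)$, part (b) bounds the excess test error by
$$
C\tau^2\,\frac{s\log^2p+d\log p}{n}. \tag{10}
$$
Multiplying both responses by a positive constant multiplies the solutions of this program by the same constant. The estimator therefore needs no knowledge of $\tau$, $s$ or $d$.

**Remark.** For fixed $d$, the rate (10) can be reached by solving polynomially many convex programs. If $\gamma\ge2K$, the function
$$
\beta\mapsto\sigma\Phi(\lambda,\beta)+\tfrac12\|P\beta-w\|^2
$$
is convex, because $H+P\succeq I/(2K)$ and $\|\beta\|^2/(2\gamma)-v_\gamma(\lambda,\beta)$ is convex. Minimize it for each $\lambda$ in a grid meeting $[\lambda_0,2\lambda_0]$, and for each $w$ in a $\sqrt\sigma$-net of a ball in the range of $P$. Take the ball to have radius $p^C$ and to be centered at the projected least squares estimate. The net has $p^{O(d)}$ points. With high probability, one of them is within $\sqrt\sigma$ of $P\beta^*$. By (5), the best output then has $\Phi\le F(\beta^*)+Cs\ell^2$, and Theorem 5 gives (10).

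### 4.2 Improvement over oracle tuning for well-conditioned designs

The regression experiments of Gao et al. (2023) have well-conditioned covariances and a substantial fraction of nonzero coefficients. For this regime we consider
$$
\Omega_\lambda(\beta)=\lambda_1\|\beta\|_1+\frac{\lambda_2}2\|\beta\|^2+\sum_{m}\lambda_{i(m)}\|\beta^{(m)}\| .
$$
The blocks $\beta^{(m)}$ are disjoint, and $i(m)\in\{3,\dots,J\}$ assigns a hyperparameter to each block. This family includes the elastic net and the sparse group lasso. The next assumption replaces Assumptions 1 and 2.

**Assumption 3.** The design $A$ is fixed, $n\ge p$, and $K^{-1}I\preceq H,\Sigma\preceq KI$. The rows of $A'$ are independent $N(0,\Sigma/n)$ vectors, independent of the noise. The set $\Lambda\subseteq[0,B]^J$ is compact and contains $0$. Finally, $\|\beta^*\|\le B\sqrt p$, and at least $p/K$ entries of $\beta^*$ have modulus at least $3K^2$.

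Define the oracle error and the sampling error by
$$
R_{\rm or}:=\min_{\lambda\in\Lambda}R(\beta_\lambda),\qquad \rho:=\sqrt{J\log p/p}.
$$
No feasible point of (BP) has error below $R_{\rm or}$.

**Theorem 7.** Under Assumption 3, there are constants $c,C,\sigma_0,\gamma_0$, depending only on $K$ and $B$, and a nonrandom set $\mathcal E\subset(0,\infty)$ with $\int_{\mathcal E}d\sigma/\sigma\le C$, such that the following holds. With high probability, for all $\gamma\in[\gamma_0,\infty]$ and all $\sigma\in[C\rho,\sigma_0]$:

(a) If $R(\beta_\lambda)\le R_{\rm or}+p/2$ and $\beta$ is a stationary point of $\Phi(\lambda,\cdot)$, then
$$
R(\beta)\le R(\beta_\lambda)-c\sigma p .
$$

(b) If $\sigma\notin\mathcal E$, every solution of ${\rm (PP)}_\gamma^\sigma$ satisfies
$$
R(\hat\beta)\le R_{\rm or}-c\sigma p\le\Big(1-\frac{c\sigma}{2K^2}\Big)R_{\rm or}.
$$

The proof is in Appendix B. The idea is that the validation signal lowers the test error at order $\sigma$, whereas the validation noise raises it only at order $\sigma^2$.

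Part (a) applies to KKT points of ${\rm (VP)}_\gamma^\epsilon$ with multiplier $1/\sigma$. It makes the comparison tabulated by Gao et al. (2023), between an infeasible point and the exact solution at the same hyperparameter. Their elastic net choice of proximal parameter is $\gamma=n/(4\sqrt p)$ in our units, which exceeds $\gamma_0$ for large $p$.

In part (b), the exceptional set has bounded logarithmic measure. So, when $\rho$ is small, some admissible $\sigma$ is bounded below by a constant, and the gain is a constant factor. We have not optimized the constants, and do not claim that they cover the sample sizes of those experiments.

## 5. Bilevel Hyperparameter Tuning Examples

### 5.1 Two nearly collinear covariates

Let $\Sigma$ be the identity, except that $\Sigma_{12}=\Sigma_{21}=1-p^{-2}$. Its eigenvalue in the direction $w=(e_1-e_2)/\sqrt2$ is $p^{-2}$, and its other eigenvalues lie in $[1,2]$. Thus Assumption 2 holds with $K=2$ and $d=1$. Let $\beta^*=p^{3/2}w$, so that $\|\beta^*\|_0=2$ and $R(0)=p$.

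**Theorem 8.** In this example, suppose that Assumption 1 holds and $p$ is large. Then the following hold with high probability.

(a) For all $t\in[0,1]$ and $\lambda_1,\lambda_2\ge0$, the minimizer of
$$
\frac{1-t}2\|b-A\beta\|^2+\frac t2\|b'-A'\beta\|^2+\lambda_1\|\beta\|_1+\frac{\lambda_2}2\|\beta\|^2
$$
satisfies $R(\beta)\ge cp$. For the lasso and the elastic net, this covers every solution of (BP), ${\rm (VP)}_\infty^\epsilon$ and ${\rm (PP)}_\infty^\sigma$, for all $\Lambda$, $\epsilon$ and $\sigma$.

(b) For the lasso with fixed $\gamma<\infty$, $\Lambda=[0,\infty)$ and $\sigma=1/(C_2\log p)$, every solution of ${\rm (PP)}_\gamma^\sigma$ satisfies $R(\hat\beta)\le C\log^2p$.

*Proof.* Part (b) follows from Theorem 6(b). The second sentence of (a) follows from the first and Proposition 1.

Put $H_t=(1-t)H+tH'$, $g_t=(1-t)g+tg'$ and $S=\{3,\dots,p\}$. By Chebyshev's inequality, with high probability,
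$$
|\langle w,g\rangle|,\ |\langle w,g'\rangle|\le p^{-1/2},\qquad \|g_S\|^2,\ \|g_S'\|^2\ge p/4,\qquad|\langle g_S,g_S'\rangle|\le p/16 .
$$
Hence $\|(g_t)_S\|\ge\sqrt p/4$ for all $t\in[0,1]$.

Let $\Delta=\beta-\beta^*$. We may assume that $R(\beta)\le p/4$. Then $\langle w,\beta\rangle\ge p^{3/2}/2$ and $|\beta_1+\beta_2|\le\sqrt p$, so $\beta_1>0>\beta_2$. The optimality condition is
$$
\lambda_1z+\lambda_2\beta=g_t-H_t\Delta,\qquad z\in\partial\|\beta\|_1 . \tag{11}
$$
Take the inner product with $w$. Since $|\langle w,H_t\Delta\rangle|\le2p^{-1}\sqrt{R(\beta)}\le p^{-1/2}$, we obtain
$$
\sqrt2\,\lambda_1+\tfrac12\lambda_2p^{3/2}\le2p^{-1/2}.
$$
Thus $\lambda_1\sqrt p\le2$ and $\lambda_2\le1$. Restricting (11) to $S$ now gives
$$
\sqrt p/4\le\|H_t\Delta\|+\lambda_1\sqrt p+\lambda_2\|\Delta_S\|\le4\sqrt{R(\beta)}+2 .
$$
This proves (a). ∎

Consider a random split with $n=25p$. Every estimator in (a) has excess test error at least $c\tau^2$, even if an oracle chooses its parameters. The Moreau envelope relaxation has excess test error at most $C\tau^2(\log n)^2/n$.

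### 5.2 Orthogonal design

Theorem 6(b) requires a penalty parameter of order at least $\log p$. This order cannot be lowered.

**Proposition 9.** Consider the lasso with $A=A'=\Sigma=I_p$, $\beta^*=0$, $\Lambda=[0,\infty)$ and $\gamma\in(0,\infty]$. If $\sigma\log p\to\infty$, then with probability tending to one, every solution of ${\rm (PP)}_\gamma^\sigma$ has $R(\hat\beta)\ge p^{1-o(1)}$.

*Proof.* The constants in this proof are absolute. Put $t=\sigma/(1+\sigma)$ and $\lambda=8/\sqrt t$. Let $x_j=|\xi_j|-\lambda$ and $y_j={\rm sign}(\xi_j)\,\xi_j'$. Define $\beta_j={\rm sign}(\xi_j)\big(x_j+t(y_j)_+\big)$ if $x_j>0$, and $\beta_j=0$ otherwise. Since $G_\gamma\le G_\infty$, a direct computation gives
$$
\Phi(\lambda,\beta)-F(0)\le\sum_jU_j,\qquad U_j:=\mathbf 1_{\{x_j>0\}}\Big[\tfrac12x_j^2+tx_j(y_j)_+-x_jy_j-\tfrac t2(y_j)_+^2\Big].
$$
Conditionally on $x_j>0$, the variable $x_j$ is stochastically dominated by an exponential variable of rate $\lambda$. Also, $y_j$ is standard normal and independent of $x_j$. So the bracket has conditional mean at most
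$$
\frac1{\lambda^2}+\frac t{\lambda\sqrt{2\pi}}-\frac t4\le-\frac t8 .
$$
Hence $\mathbb EU_j\le-m$, where $m=e^{-C/t}=p^{-o(1)}$. The $U_j$ are independent with bounded variance. With probability tending to one, $\sum_jU_j\le-mp/2$ and $\|\xi'\|^2\le4p$. Every solution then satisfies
$$
-\|\xi'\|\,\|\hat\beta\|\le\Phi(\hat\lambda,\hat\beta)-F(0)\le-mp/2,
$$
so $R(\hat\beta)\ge m^2p/16$. ∎

## Appendix A. Proof of Lemma 4

For $t\in\eta\mathbb Z\cap[0,\lambda_0+\eta]$, put
$$
\psi(t)=\|(|g|-t)_+\|,\qquad\psi_\pm(t)=\|(|g\pm\eta g'|-t+2\eta)_+\| .
$$
The variance of $g_j$ lies in $[1/(2K),2K]$. The Gaussian hazard rate bound shows that $r\mapsto\log\mathbb P(|g_j|>r)$ has slope at most $C(1+r_+)$ in modulus.

Since $H'_{jj}\le4H_{jj}$, the variable $g_j\pm\eta g_j'$ has the law of $\theta_jg_j$ with $1\le\theta_j\le1+2\eta^2$. For $0\le r\le3\lambda_0$, it follows that
$$
\mathbb P(\theta_j|g_j|>r-2\eta)\le\mathbb P(|g_j|>r-2\eta-2\eta^2r)\le C\,\mathbb P(|g_j|>r),
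$$
because the shift is $O(\eta)$ and $\eta\lambda_0=C_0$. Multiply by $2(r-t)$ and integrate over $t\le r\le3\lambda_0$. The remaining range $r>3\lambda_0$ contributes at most $C/p$ to the integral of the left side, since $C_0\ge10\sqrt K$. Summing over $j$ gives
$$
\mathbb E\psi_\pm(t)^2\le C\,\mathbb E\psi(t)^2+C .
$$

The variables $\psi(t)$ and $\psi_\pm(t)$ are nonnegative and $C$-Lipschitz in $(\xi,\xi')$, and there are $O(\ell)$ of them. With high probability, each is within $C\sqrt\ell$ of its $L^2$ norm. Thus $\psi_\pm(t)\le C\psi(t)+C\sqrt\ell$ at every grid point.

Given $\lambda$, choose the grid point $t\in[\lambda,\lambda+\eta)$. Since $|g_j|+\eta|g_j'|=\max_\pm|g_j\pm\eta g_j'|$, the left side in Lemma 4 is at most $\psi_+(t)+\psi_-(t)$. Finally, $\psi(t)\le\|(|g|-\lambda)_+\|$. ∎

## Appendix B. Proof of Theorem 7

Constants now depend only on $K$ and $B$. We may assume that $\rho$ is small, since otherwise the range of $\sigma$ is empty. For fixed $\lambda$, define the convex function
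$$
\phi(z)=\max_\Delta\Big\{\langle z,\Delta\rangle-\tfrac12\Delta^\top H\Delta-\Omega_\lambda(\beta^*+\Delta)\Big\}.
$$
Its gradient $T(z)$ is the maximizer, and $\beta_\lambda=\beta^*+T(g)$. By strong convexity, $T$ is $K$-Lipschitz in $z$. Both $\|T(z)\|$ and the Lipschitz constant of $T(z)$ in $\lambda$, for the maximum norm, are at most $C(\sqrt p+\|z\|)$. Put
$$
r(z)=T(z)^\top\Sigma\,T(z),\qquad R_\lambda=\mathbb E\,r(g),\qquad R_*=\min_{\lambda\in\Lambda}R_\lambda,
$$
$$
D(z,k)=\phi(z+k)-\phi(z)-\langle T(z),k\rangle=\int_0^1\langle T(z+tk)-T(z),k\rangle\,dt .
$$
By convexity,
$$
0\le D(z,k)\le\langle k,T(z+k)-T(z)\rangle . \tag{12}
$$
Finally, let $\kappa=\sigma+1/\gamma$ and ${\rm err}=(\kappa\sigma+\rho)p$.

*Step 1: expansion around the path.* With high probability, $\|g\|,\|g'\|\le C\sqrt p$ and $\|H'\|\le C$. Then $h_\lambda:=-\nabla F(\beta_\lambda)$ has norm $O(\sqrt p)$. Writing $\delta=\beta-\beta_\lambda$, we have
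$$
\sigma\Phi(\lambda,\beta)=\sigma F(\beta_\lambda)+\big[G_\infty(\lambda,\beta)-\sigma\langle h_\lambda,\delta\rangle\big]+E(\delta),
$$
where $E(\delta)=\frac\sigma2\delta^\top H'\delta-(v_\gamma-v_\infty)(\lambda,\beta)$. The gradient of $v_\gamma(\lambda,\cdot)$ is $1/\gamma$-Lipschitz and vanishes at $\beta_\lambda$. So $E(0)=0$ and $\|\nabla E(\delta)\|\le C\kappa\|\delta\|$.

The bracket has minimum $-D(g,\sigma h_\lambda)$, attained at $\beta^*+T(g+\sigma h_\lambda)$. A stationary point of $\Phi(\lambda,\cdot)$ satisfies
$$
\beta=\beta^*+T\big(g+\sigma h_\lambda-\nabla E(\delta)\big).
$$
For small $\kappa$, both points have $\|\delta\|=O(\sigma\sqrt p)$, and they differ by $O(\kappa\sigma\sqrt p)$. Hence, at every stationary $\beta$,
$$
R(\beta)=r(g+\sigma h_\lambda)+O(\kappa\sigma p),\qquad
\min\Phi(\lambda,\cdot)=F(\beta_\lambda)-\frac{D(g,\sigma h_\lambda)}\sigma+O(\kappa\sigma p). \tag{13}
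$$

*Step 2: Gaussian approximation and concentration.* We use the Maurey–Pisier inequality (Pisier, 1986). For a locally Lipschitz function $U$ of a standard Gaussian vector $Z$, and for $t\ge2$,
$$
\|U-\mathbb EU\|_{L^t}\le C\sqrt t\,\|\nabla U\|_{L^t}.
$$
In particular, if $Z\in\mathbb R^{2p}$, $\|\nabla U\|\le C(\sqrt p+\|Z\|)$ and $2\le t\le p$, then
$$
U=\mathbb EU+O(\sqrt{pt})\quad\text{with probability at least }1-e^{-t}. \tag{14}
$$

Fix $(\lambda,\sigma)$, condition on $g$, and write $\Delta=T(g)$. The residual $y=\xi'-A'\Delta$ has independent $N(0,\nu^2)$ entries, where $\nu^2=1+r(g)/n$. Also $h_\lambda=A'^\top y$. Regressing the rows of $A'$ on $y$ gives
$$
h_\lambda=-\frac{\|y\|^2}{n\nu^2}\,\Sigma\Delta+\frac{\|y\|}{\sqrt n}\,\zeta_0,\qquad
\zeta_0\mid(g,y)\sim N\Big(0,\ \Sigma-\frac{\Sigma\Delta\Delta^\top\Sigma}{n\nu^2}\Big).
$$
Let $\zeta=\zeta_0+Z_0\Sigma\Delta/(\sqrt n\,\nu)$, with $Z_0$ an independent standard normal variable. Then $\zeta\sim N(0,\Sigma)$ is independent of $g$. Put
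$$
\nu_\lambda^2=1+R_\lambda/n,\qquad\bar h=\nu_\lambda\zeta-\Sigma T(g).
$$
By (14) and chi-square concentration, with probability at least $1-Ce^{-t}$, both $\nu$ and $\|y\|/\sqrt n$ equal $\nu_\lambda+O(\sqrt{t/n})$. Recall that $n\ge p$ and that $A'\Delta\sim N(0,r(g)I_n/n)$. With the same probability bound, we obtain
$$
\|h_\lambda-\bar h\|=O(\sqrt t),\qquad F(\beta_\lambda)-F(\beta^*)=\tfrac12r(g)+O(\sqrt{pt}).
$$

Now apply (14) to $r(g)$, $r(g+\sigma\bar h)$ and $D(g,\sigma\bar h)/\sigma$. For the last of these, the gradient bound follows from the integral formula for $D$. Take $t=CJ\ell$ and a union bound over a $1/p$-net of $\Lambda\times(0,1]$.

On the event of Step 1, the four functions $r(g)$, $F(\beta_\lambda)$, $r(g+\sigma h_\lambda)$ and $D(g,\sigma h_\lambda)/\sigma$ are $O(p)$-Lipschitz in $(\lambda,\sigma)$. So are the means that approximate them. Combining this with (13), with high probability and uniformly in $(\lambda,\sigma,\gamma)$,
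$$
\begin{aligned}
R(\beta_\lambda)&=R_\lambda+O(\rho p),\\
R(\beta)&=\mathbb E\,r(g+\sigma\bar h)+O({\rm err}),\\
2\big[\min\Phi(\lambda,\cdot)-F(\beta^*)\big]&=R_\lambda-\tfrac2\sigma\,\mathbb ED(g,\sigma\bar h)+O({\rm err}).
\end{aligned} \tag{15}
$$

*Step 3: separating signal from noise.* Let $k(z)=-\sigma\Sigma T(z)$ and $g_\sigma=g+\sigma\nu_\lambda\zeta$, so that $g+\sigma\bar h=g_\sigma+k(g)$. Define
$$
a_\lambda(\sigma)=\frac2{\sigma^2}\,\mathbb ED(g,k(g)),\qquad m_\lambda=\nu_\lambda^2\,\mathbb E\langle T(g),\Sigma H^{-1}g\rangle .
$$
Both are $O(p)$, and $m_\lambda$ does not depend on $\sigma$.

We use two facts. First, $\|k(g)-k(g_\sigma)\|\le C\sigma^2\|\zeta\|$. Second, $g_\sigma$ has the law of $Mg$, where
$$
M=H^{1/2}\big(I+\sigma^2\nu_\lambda^2H^{-1/2}\Sigma H^{-1/2}\big)^{1/2}H^{-1/2}=I+\tfrac12\sigma^2\nu_\lambda^2\Sigma H^{-1}+O(\sigma^4).
$$
Together they give $\mathbb E\,r(g+\sigma\bar h)=\mathbb E\,r(g+k(g))+O(\sigma^2p)$. With $k=k(g)$, expanding the square gives
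$$
r(g+k)=r(g)-\tfrac2\sigma\langle k,T(g+k)-T(g)\rangle+O(\|k\|^2).
$$
By (12) and (15), every stationary $\beta$ satisfies
$$
R(\beta)\le R_\lambda-\sigma a_\lambda(\sigma)+O({\rm err}). \tag{16}
$$

Next, the definition of $D$ gives
$$
D(g,\sigma\bar h)=D(g,\sigma\nu_\lambda\zeta)+D(g_\sigma,k(g))+\langle T(g_\sigma)-T(g),k(g)\rangle .
$$
We take the mean of each term.

- The first has mean $\mathbb E[\phi(Mg)-\phi(g)]=\frac12\sigma^2m_\lambda+O(\sigma^4p)$.
- The second has mean $\frac12\sigma^2a_\lambda(\sigma)+O(\sigma^3p)$. This follows from the two facts, since $D(z,k)$ has local Lipschitz constant $O(\|k\|)$ in each argument.
- The third equals $-\frac\sigma2[r(g_\sigma)-r(g)]+O(\sigma^3\|\zeta\|^2)$, so its mean is $O(\sigma^3p)$.

Therefore
$$
2\big[\min\Phi(\lambda,\cdot)-F(\beta^*)\big]=R_\lambda-\sigma a_\lambda(\sigma)-\sigma m_\lambda+O({\rm err}). \tag{17}
$$

*Step 4: the gain is of order $p$.* We claim that there is $a_0\in(0,1]$ such that, for small $\sigma$,
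$$
R_\lambda\le R_*+p\quad\Longrightarrow\quad a_\lambda(\sigma)\ge a_0p . \tag{18}
$$
Let $S(z)=\{j:|\beta^*_j+T_j(z)|\ge1\}$. Since $0\in\Lambda$, we have $R_*\le{\rm tr}(\Sigma H^{-1})\le K^2p$. The hypothesis in (18) then gives $\mathbb E\|T(g)\|^2\le2K^3p$. If $|\beta_j^*|\ge3K^2$ and $j\notin S(g)$, then $|T_j(g)|\ge2K^2$. The expected number of such indices is at most $p/(2K)$. Hence $\mathbb E|S(g)|\ge p/(2K)$.

Let $\delta$ be supported on $S(z)$, with $\|\delta\|_\infty\le1/2$. Along the segment $\beta^*+T(z)+t\delta$, $|t|\le1$, the $\ell_1$ norm is affine, and every block that moves has norm at least $1/2$. The objective defining $\phi(z)$ is thus smooth on this segment and stationary at $t=0$, with second derivative $O(\|\delta\|^2)$. Testing $\phi(z+k)$ at $T(z)+\delta$ yields
$$
D(z,k)\ge\langle k,\delta\rangle-C\|\delta\|^2 . \tag{19}
$$

Fix $j$, and write $g=g^\perp+Y\Sigma e_j$ with $Y$ Gaussian and independent of $g^\perp$. The variance of $Y$ is $1/(e_j^\top\Sigma H^{-1}\Sigma e_j)\ge K^{-3}$, so its density is bounded. The function
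$$
\chi(y)=\langle\Sigma e_j,\,T(g^\perp+y\Sigma e_j)\rangle
$$
is nondecreasing. Suppose that $j\in S(g^\perp+y\Sigma e_j)$. Apply (12) and (19) with $k=t\Sigma e_j$ and $\delta=cte_j$. Since $\Sigma_{jj}\ge1/K$, we get
$$
\chi(y+t)-\chi(y)\ge c\min(t,1)\qquad(t\ge0).
$$
For small $\alpha>0$, the set of such $y$ with $|\chi(y)|\le\alpha$ therefore has diameter at most $C\alpha$. Consequently,
$$
\mathbb P\big(j\in S(g),\ |(\Sigma T(g))_j|\le\alpha\big)\le C\alpha .
$$
Taking $\alpha$ to be a small constant gives
$$
\mathbb E\sum_{j\in S(g)}|(\Sigma T(g))_j|\ge\alpha\Big(\frac p{2K}-C\alpha p\Big)\ge cp .
$$
Now use (19) with $k=k(g)$ and $\delta_j=-c'\sigma\,{\rm sign}\big((\Sigma T(g))_j\big)$ on $S(g)$. For a small constant $c'$, this gives $\mathbb ED(g,k(g))\ge c\sigma^2p$, which proves (18).

Choose $\sigma_0$ small, and choose $\gamma_0$ and the constant in $\sigma\ge C\rho$ large. Then ${\rm err}$ is as small a fixed multiple of $a_0\sigma p$ as we wish. Part (a) follows from (15), (16) and (18).

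*Step 5: the selected hyperparameter.* Define the bounded nondecreasing function
$$
\mathcal M(t)=\max\{m_\lambda/p:\ \lambda\in\Lambda,\ R_\lambda\le R_*+tp\}.
$$
Let $(\hat\lambda,\hat\beta)$ solve ${\rm (PP)}_\gamma^\sigma$. By (17), $R_{\hat\lambda}\le R_*+C_3\sigma p$ for a constant $C_3\ge1$.

Let $\lambda'$ attain $\mathcal M(a_0\sigma/4)$. Apply (16) at $\hat\lambda$, compare $\hat\lambda$ with $\lambda'$ in (17), and apply (18) at $\lambda'$. This gives
$$
\begin{aligned}
R(\hat\beta)&\le R_{\lambda'}-\sigma a_{\lambda'}(\sigma)+\sigma(m_{\hat\lambda}-m_{\lambda'})+O({\rm err})\\
&\le R_*-\tfrac34a_0\sigma p+\sigma p\,\big[\mathcal M(C_3\sigma)-\mathcal M(a_0\sigma/4)\big]+O({\rm err}).
\end{aligned}
$$
Let $\mathcal E$ be the set of $\sigma$ for which the last bracket exceeds $a_0/4$. The bracket is nonnegative, and
$$
\int_0^\infty\big[\mathcal M(C_3\sigma)-\mathcal M(a_0\sigma/4)\big]\frac{d\sigma}\sigma=\big[\mathcal M(\infty)-\mathcal M(0+)\big]\log\frac{4C_3}{a_0}\le C .
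$$
Hence $\int_{\mathcal E}d\sigma/\sigma\le C$.

By (15), $R_{\rm or}=R_*+O(\rho p)\le2K^2p$. For $\sigma\notin\mathcal E$ we conclude that $R(\hat\beta)\le R_{\rm or}-a_0\sigma p/4$, which proves part (b). ∎
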